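\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}
\def\hE{\widehat{E}}

\begin{document}
\title{The Matching Number Determines the Sharp Threshold\\ for Edge Selection in Federated Learning on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In federated learning on a graph $G=(V,E)$, edges that join devices with different parameters should be removed before data are pooled. Wang, Zhao and Lin (2022) remove them by Bonferroni-corrected Wald tests. They prove exact selection when the squared standardized gap across every wrong edge is at least $4\chi_p^2(\alpha/|E|)\approx 8\log|E|$. We determine how far this condition can be weakened. For Gaussian local estimators with equal sample sizes and dimension $p=o(\log|V|)$, the sharp threshold on every graph without isolated vertices is
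\[
8\log\max\{\nu,\sqrt{|V|}\},
\]
where $\nu$ is the matching number. The constant $4$ is therefore optimal on graphs of bounded degree, whereas on other graphs the sample size can be divided by as much as three, and by no more. Rules that apply a common cutoff to the Wald statistics, including those of Tukey, Holm, and Benjamini and Hochberg, can miss the threshold by a factor $2.91$. We attain it in polynomial time with a procedure that also controls the familywise error rate asymptotically over all configurations, separated or not. As a by-product, we obtain the sharp threshold for exact recovery of any number of Gaussian clusters of arbitrary sizes. In higher dimensions we find the order of the threshold on every graph and its constant on sparse graphs.
\end{abstract}

\section{Introduction}
Phones, sensors and hospitals each hold too little data to fit a model well, and they are often linked by a network that suggests which of them are alike. Pooling along a link reduces variance when its two ends share a distribution, and creates bias when they do not. Since the network is rarely accurate, one has to decide from the data which links to keep.

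\citet{wang2022} formalized this problem. Each device $u$ has a parameter $\theta_u\in\R^p$, an unknown graph $G_0=(V,E_0)$ joins the devices with equal parameters, and a graph $G=(V,E)$ is given. They showed that keeping exactly $E\cap E_0$ maximizes the graph fidelity, the quantity that governs their error bound for the fused Lasso. To find this set, they compare the local estimators across each edge by a Wald test at level $\alpha/|E|$. Their Theorem 3.4 states that the selection is exact with asymptotic probability at least $1-\alpha$ if the standardized gap $\tau$ across wrong edges satisfies
\begin{equation}\label{eq:wzl}
\tau^2\ge4\chi_p^2(\alpha/|E|).
\end{equation}
They also noted that the Bonferroni correction is conservative, and that the dependence among the tests makes it hard to do better. As $\tau^2$ is proportional to the local sample size, the slack in \eqref{eq:wzl} is the amount of data that a better procedure could save.

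In this work, we compute that slack for every graph. In low dimensions the right side of \eqref{eq:wzl} is $(8+o(1))\log|E|$. We show that, for equal sample sizes, the correct threshold is obtained by replacing the number of tests $|E|$ with
\begin{equation}\label{eq:m}
m(G)=\max\{\nu,\sqrt{|V|}\},
\end{equation}
where $\nu$ is the largest number of vertex-disjoint edges in $G$. The two terms correspond to two obstructions: separate pairs of devices that may or may not agree, and single devices that may or may not agree with a neighbor whose parameter is known.

The main work is to prove that no graph has a third obstruction. On dense graphs, some wrong edges have smaller Wald statistics than some true edges even well above the threshold, so the statistics cannot simply be recalibrated. Our procedure also uses the positions of the other neighbors of each endpoint. This reasoning presupposes that the parameters are separated, while a multiple test should be valid without such an assumption. We restore validity by acting on the selection only when it is stable under small perturbations of the data.

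\subsection{Related Work}
The closest result is Theorem 3.4 of \citet{wang2022}. Pruning a network by pairwise tests was proposed earlier by \citet{zhao2015}. For piecewise constant signals on graphs, \citet{sharpnack2012} studied support recovery by the edge Lasso, \citet{fan2018} obtained minimax rates in squared error, and \citet{yu2022} obtained rates for partition recovery. These works do not identify a sharp threshold for a general graph.

On the complete graph, the probability of removing every wrong edge is the all-pairs power of \citet{ramsey1978}, and the use of logical relations among pairwise hypotheses goes back at least to \citet{shaffer1986}. The same case is also the problem of exact clustering. Sharp thresholds were found by \citet{ndaoud2022} for two Gaussian clusters and by \citet{chen2021} for a slowly growing number of equally sized clusters. In low dimensions both read $\tau^2=4\log|V|$ in our units. \citet{even2024} treated any number of balanced clusters up to constant factors. We show that the value $4\log|V|$ persists for clusters of arbitrary sizes up to $\sqrt{|V|}$ clusters, and increases thereafter.

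Three ideas are borrowed. Reducing a selection problem to independent tests is standard; see \citet{butucea2018}. Releasing an output only when it is stable is the propose--test--release method of differential privacy \citep{dwork2009,thakurta2013}. Following a stable algorithm along a rotation between two independent Gaussian inputs is used in hardness proofs for random optimization \citep{gamarnik2020}. Here the last two are combined to control the familywise error rate.

\subsection{Organization of This Paper}
Section \ref{sec:pre} describes the model, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:method} presents the procedure, its guarantees and some extensions. Section \ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $G=(V,E)$ be a simple graph without isolated vertices. We write $N=|V|$, $\nu$ for the matching number, and $\cN_u$ for the set of neighbors of $u$. The Euclidean norm is $\|\cdot\|$, and $\|y\|_\infty=\max_u\|y_u\|$ for $y=(y_u:u\in V)$. We denote by $\overline\Phi$ the standard normal tail function and by $\chi_p^2(\alpha)$ the upper $\alpha$-quantile of the $\chi^2_p$ distribution. Limits are taken as $N\to\infty$ along an arbitrary sequence of graphs.

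\subsection{Problem Setup and Separation of Parameters}
We work with Gaussian local estimators,
\begin{equation}\label{eq:model}
Y_u=\theta_u+\sigma_uZ_u,\qquad Z_u\sim N_p(0,I_p)\ \text{independently},\quad u\in V,
\end{equation}
where $\theta_u\in\R^p$ is unknown and $\sigma_u$ is known. This is the mean estimation example of \citet{wang2022}, with $\sigma_u^2$ inversely proportional to the sample size of device $u$. We put no bound on the parameters, as is natural on the scale of the standard errors. An edge is \emph{true} if its endpoints have equal parameters and \emph{wrong} otherwise. Put $\sigma_{uv}=(\sigma_u^2+\sigma_v^2)^{1/2}$. The Wald statistic of $e=\{u,v\}$ is $W_e=\|Y_u-Y_v\|/\sigma_{uv}$, and the Bonferroni selection is
\[
\hE_\alpha=\{e\in E:W_e^2\le\chi_p^2(\alpha/|E|)\},
\]
which we take to be all of $E$ when $\alpha=0$.

\begin{definition}[Separation]
Let $\Theta(\tau)$ be the set of configurations with $\|\theta_u-\theta_v\|\ge\tau\sigma_{uv}$ on every wrong edge. The best guaranteed probability of exact selection is
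\[
P^*(G,\tau)=\sup_{\hE}\inf_{\theta\in\Theta(\tau)}P_\theta(\hE=E\cap E_0),
\]
where the supremum is over all procedures, including centralized and randomized ones.
\end{definition}

\begin{condition}[Sample sizes]\label{con:n}
After a common rescaling, $1\le\sigma_u\le\kappa$ for a constant $\kappa$. Equal sample sizes correspond to $\kappa=1$.
\end{condition}

\begin{condition}[Dimension]\label{con:p}
The dimension satisfies $p=o(\log N)$.
\end{condition}

\section{Lower Bounds}\label{sec:lower}
Consider testing $\mu=0$ against $\mu\sim\pi$ from one observation $N_p(\mu,I_p)$, with equal prior probabilities. Let $\beta_p(\delta)$ be the supremum of the Bayes error over distributions $\pi$ on the sphere of radius $\delta$. A point mass gives $\beta_p(\delta)\ge\overline\Phi(\delta/2)$.

\begin{theorem}\label{thm:lower}
Under Condition \ref{con:n}, for every $G$, $p$ and $\tau>0$,
\[
P^*(G,\tau)\le\min\Bigl[\{1-\beta_p(\tau)\}^{\nu},\ \bigl\{1-\beta_p\bigl(\tau\sqrt{1+\kappa^2}\bigr)\bigr\}^{N-2\nu}\Bigr].
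\]
\end{theorem}

The first term vanishes when $\tau^2$ is below $8\log\nu$ by a constant factor and $\nu\to\infty$. For $\kappa=1$ and $\nu=o(N)$, the second does so below $4\log N$. Familiar procedures need more than this. Call $\hE$ a \emph{common-cutoff rule} if $\hE=\{e:W_e\le\widehat w\}$, where $\widehat w$ may depend on all the data and even on $\theta$. The Bonferroni, Tukey, Holm and Benjamini--Hochberg procedures have this form.

\begin{proposition}\label{prop:cutoff}
Assume Condition \ref{con:p} and $\kappa=1$, and fix $\gamma,\delta\in(0,1]$. Suppose that $G$ contains a complete bipartite graph with sides of sizes $N^{\gamma+o(1)}$ and $N^{1-o(1)}$. If
\[
\tau^2\le(4-\delta)(1+\sqrt\gamma)^2\log N,
\]
then there is a $\theta\in\Theta(\tau)$ with two distinct values for which every common-cutoff rule has $P_\theta(\hE=E\cap E_0)\to0$.
\end{proposition}

\section{Methodology}\label{sec:method}
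We first describe the idea informally. If a device has many true edges, the estimates of its neighbors form a peak that locates its parameter almost exactly. The remaining true edges form a graph of small degree, so there are not many more than $\nu$ of them, and they can be tested with the correction for $\nu$ tests.

The difficulty is that there may be far more than $\nu$ wrong edges, and some will pass this test. Such an excess, however, forces a device to have many neighbors with nearly equal parameters. The estimates of $\ell$ such neighbors fill a ball of radius about $\sqrt{2\log\ell}$ standard errors, and the common parameter of a true pair cannot be close to that ball. It turns out that this exclusion always makes up for the $\ell$ extra chances of an error.

Fix $\eps\in(0,1]$ and $m\in[\sqrt N,N]$, and set
\[
t=\sqrt{2\log m},\qquad\rho=\sqrt{2\log N},\qquad h=\frac{\eps t}{20\kappa},\qquad M=\lceil\log^2N\rceil.
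\]
Let $\Gamma=(h/\sqrt p)\mathbb Z^p$, so that every point of $\R^p$ is within $h/2$ of $\Gamma$. Device $u$ can compute the counts
\begin{align*}
A_u(c,r)&=|\{w\in\cN_u:\|Y_w-c\|\le r\}|,\\
B_u(c,r)&=|\{w\in\cN_u:\|Y_w-c\|\le(1+\eps)t\sigma_{uw}+r\}|.
\end{align*}

\begin{definition}[Selection with slack]\label{def:psi}
For $s\in[-h,h]$, let $\Psi_s(Y)$ consist of the edges $\{u,v\}$ that satisfy at least one of the following.
\begin{itemize}
\item[(a)] \textbf{Close pair.} $\|Y_u-Y_v\|\le3h+2s$.
\item[(b)] \textbf{Isolated pair.} For some $c\in\Gamma$, we have $B_u(c,-s)\le4M$, $B_v(c,-s)\le4M$, and
\[
\bigl(\|Y_u-c\|^2/\sigma_u^2+\|Y_v-c\|^2/\sigma_v^2\bigr)^{1/2}\le t+4h+2s.
\]
\item[(c)] \textbf{Common peak.} For some $c\in\Gamma$, both endpoints $x\in\{u,v\}$ satisfy $\|Y_x-c\|\le\sigma_x(\rho+3h)+s$, and at least one of them satisfies
\[
A_x(c,3h+s)\ge M\quad\text{and}\quad A_x(c,6h-s)\le2A_x(c,3h+s).
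\]
\end{itemize}
\end{definition}

The sets $\Psi_s$ increase with $s$. Algorithm \ref{alg} uses them only when a strict and a lenient version agree.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Local estimators $Y$, level $\alpha\in[0,1)$, and parameters $\eps$ and $m$.}
Compute the Bonferroni selection $\hE_\alpha$\;
Compute $\Psi_{-h/2}(Y)$ and $\Psi_{h/2}(Y)$\;
\eIf{$\Psi_{-h/2}(Y)=\Psi_{h/2}(Y)$}{$\hE\leftarrow\hE_\alpha\cap\Psi_{h/2}(Y)$\;}{$\hE\leftarrow\hE_\alpha$\;}
\Output{$\hE$}
\caption{Stable edge selection}\label{alg}
\end{algorithm}

The algorithm removes every edge that the Bonferroni rule removes. Under Conditions \ref{con:n} and \ref{con:p}, only $N^{o(1)}$ grid points need to be examined for each edge, so the running time is polynomial. Neighbors exchange their local estimators and then lists of grid points, but no raw data. The only global step is the conjunction of one bit per device, which checks that the two sets agree.

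\subsection{Statistical Guarantees}
In the next two theorems, $\eps$ is fixed and the $o(1)$ terms are uniform over $G$, $\theta$, $(\sigma_u)$, $m$ and $\alpha$. The first theorem needs no separation.

\begin{theorem}\label{thm:valid}
Under Conditions \ref{con:n} and \ref{con:p}, for every $m\in[\sqrt N,N]$ and every $\theta$, Algorithm \ref{alg} removes a true edge with probability at most $\alpha+o(1)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{con:n} and \ref{con:p}. Suppose that either $m=N$, or $\kappa=1$ and $m(G)\le m\le N$. If $\tau^2\ge8(1+\eps)^2\log m$, then for every $\theta\in\Theta(\tau)$ the output of Algorithm \ref{alg} satisfies
\[
P_\theta(\hE=E\cap E_0)\ge1-\alpha-o(1).
\]
\end{theorem}

Together with Theorem \ref{thm:lower}, this gives our main result.

\begin{corollary}[Sharp threshold]\label{cor:main}
Assume Conditions \ref{con:n} and \ref{con:p}, and suppose that either $\kappa=1$ or $\nu=N^{1-o(1)}$. For every fixed $\delta\in(0,8)$,
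\[
P^*(G,\tau)\to\begin{cases}1&\text{if }\tau^2\ge(8+\delta)\log m(G),\\0&\text{if }\tau^2\le(8-\delta)\log m(G).\end{cases}
\]
\end{corollary}

The endpoints of a maximum matching cover all edges, so $|E|\le2\nu d$, where $d$ is the maximum degree. Regular graphs and graphs with $d=N^{o(1)}$ thus have $\nu=N^{1-o(1)}$, and for them the corollary allows unequal sample sizes. When $d=N^{o(1)}$, it shows that the constant $4$ in \eqref{eq:wzl} cannot be lowered for any procedure. In general $|E|\le2m(G)^3$, so with equal sample sizes \eqref{eq:wzl} is loose by a factor of at most three. Table \ref{tab} shows that this factor is attained.

\begin{table}[ht]
\centering
\caption{Required value of $\tau^2/\log N$ for equal sample sizes. The middle column gives lower bounds from Section \ref{sec:lower}.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Graph&Condition \eqref{eq:wzl}&Common cutoff&Sharp threshold\\
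\midrule
Bounded degree&$8$&$\ge8$&$8$\\
Star&$8$&$\ge4$&$4$\\
Complete&$16$&$\ge16$&$8$\\
Complete bipartite, one side $\sqrt N$&$12$&$\ge6+4\sqrt2$&$4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exact Clustering with Any Number of Clusters}
On the complete graph, exact selection means recovering the partition of the devices into clusters. The same algorithm then gives the sharp dependence on the number of clusters.

\begin{theorem}\label{thm:cluster}
Let $G$ be complete, and assume Condition \ref{con:p} and $\kappa=1$. Restrict $\Theta(\tau)$ to configurations with at most $K$ distinct values, where $2\le K\le N$. Then Theorem \ref{thm:upper} and Corollary \ref{cor:main} hold with $m(G)$ replaced by $\max\{K,\sqrt N\}$.
\end{theorem}

For unit noise variance, the critical squared distance between cluster centers is therefore $8\log\max\{N,K^2\}$. The number $K$ need not be known. For a fixed integer $J$, run Algorithm \ref{alg} with $m=N^{j/(2J)}$ for $j=J,\ldots,2J$, and intersect the outputs. The runs share $\hE_\alpha$, so Theorem \ref{thm:valid}, applied with level zero to each run, keeps the familywise error rate below $\alpha+o(1)$. One run has $\log m$ between $1$ and $1+1/J$ times the critical value, and it removes all wrong edges under the corresponding separation.

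\subsection{Extensions to Other Local Estimators and Higher Dimensions}
The guarantees do not require the local estimators to be exactly Gaussian.

\begin{corollary}\label{cor:robust}
Suppose that Algorithm \ref{alg} is applied to $Y+\xi$, where $\xi$ may depend on $Y$ and $\|\xi\|_\infty=o_p(\sqrt{\log N})$ uniformly. Then Theorems \ref{thm:valid} and \ref{thm:upper} remain true, with $\alpha$ in their conclusions replaced by the probability that $\hE_\alpha$ omits a true edge. That probability is zero for $\alpha=0$.
\end{corollary}

\begin{example}[Linear regression]
Let $\widehat\vartheta_u$ be the least squares estimator of $\vartheta_u$ from $n_u$ observations with standard normal errors and normalized Gram matrix $\widehat\Sigma_u$. Given the designs, for any positive definite $\Sigma$,
\[
\Sigma^{1/2}\widehat\vartheta_u=\Sigma^{1/2}\vartheta_u+n_u^{-1/2}(\Sigma^{1/2}\widehat\Sigma_u^{-1}\Sigma^{1/2})^{1/2}Z_u.
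\]
Since $\|Z\|_\infty=O_p(\sqrt{\log N})$, Corollary \ref{cor:robust} applies whenever $\Sigma^{1/2}\widehat\Sigma_u^{-1}\Sigma^{1/2}\to I_p$ in operator norm, uniformly in $u$, for a known $\Sigma$.
\end{example}

When $p\gg\log N$, condition \eqref{eq:wzl} asks for $\tau^2$ of order $p$. This is too large by an unbounded factor, but the Bonferroni rule itself has the optimal order.

\begin{proposition}\label{prop:high}
Assume Condition \ref{con:n}, let $p$ be arbitrary, and put $L=\log(|E|/\alpha)$ for $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] If $\tau^2\ge8\sqrt{pL}+12L$, then $P_\theta(\hE_\alpha=E\cap E_0)\ge1-\alpha$ on $\Theta(\tau)$. Conversely, $P^*(G,\tau)\to0$ if $\tau^2\le c_\kappa(\sqrt{p\log N}+\log N)$, where $c_\kappa>0$ depends only on $\kappa$.
\item[(ii)] Suppose that $p/\log N\to\infty$ and $|E|=\nu^{1+o(1)}$, and fix $\delta\in(0,4)$. Then $P^*(G,\tau)\to1$ if $\tau^2\ge(4+\delta)\sqrt{p\log N}$, and $P^*(G,\tau)\to0$ if $\tau^2\le(4-\delta)\sqrt{p\log N}$.
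\end{itemize}
\end{proposition}

\section{Discussion}\label{sec:disc}
With equal sample sizes and low dimension, the first-order difficulty of edge selection depends on a graph only through its order and its matching number. Requiring familywise error control over all configurations does not raise the threshold. These statements are asymptotic. The constants in Definition \ref{def:psi} were chosen to simplify the proofs, and we make no claim about networks of moderate size.

Some cases are not settled here. For unequal sample sizes and graphs with small matchings, our bounds agree only up to a constant factor. The same is true for general graphs once $p$ is of order $\log N$ or larger. Finally, Theorem \ref{thm:upper} does not cover devices whose covariance matrices are far from proportional to one another.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
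\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}

\section{Proofs for Section \ref{sec:lower}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct two priors on $\Theta(\tau)$. In each, the devices are divided into groups, and every parameter lies within $\sqrt2\kappa^2\tau$ of a fixed base point of its group. Base points are placed at least $5\kappa^2\tau$ apart, so all edges between groups meet the separation requirement. Fix a maximum matching.

For the first prior, the groups are the matched pairs and the unmatched single devices. An unmatched device sits at its base point. For each matched pair $e=\{u,v\}$ with base point $b_e$, independently, let $\mu_e$ be $0$ or a draw from a distribution $\pi$ on the sphere of radius $\tau$, with probability $1/2$ each. Set
\[
\theta_u=b_e+\sigma_u^2\mu_e/\sigma_{uv},\qquad\theta_v=b_e-\sigma_v^2\mu_e/\sigma_{uv}.
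\]
Then $\theta_u-\theta_v=\sigma_{uv}\mu_e$, so $\theta\in\Theta(\tau)$. The vector $(Y_u-Y_v)/\sigma_{uv}$ is $N_p(\mu_e,I_p)$. It is sufficient for $\mu_e$, because $Y_u/\sigma_u^2+Y_v/\sigma_v^2$ is independent of it and has a law free of $\mu_e$. Exact selection decides whether $\mu_e=0$ for all $\nu$ pairs. These problems are independent, so the posterior is a product, and the best probability of solving all of them is the product of their Bayes success probabilities. Optimizing over $\pi$ gives the first bound.

For the second prior, each matched device starts a group and sits at its base point. By maximality, no two unmatched devices are adjacent. Each of the $N-2\nu$ unmatched devices $w$ therefore has a matched neighbor $u$, whose group it joins. Set $\theta_w=\theta_u+\sigma_w\mu_w$, where the $\mu_w$ are drawn as before with radius $\tau\sqrt{1+\kappa^2}$. Since $\sigma_w\sqrt{1+\kappa^2}\ge\sigma_{uw}$, we have $\theta\in\Theta(\tau)$. The same product argument gives the second bound.
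\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cutoff}]
Let $D=(1+\sqrt\gamma)\sqrt{2\log N}$ and $\Delta=\sqrt{4-\delta}\,D$. Then $\Delta\ge\sqrt2\tau$ and $D<\Delta<2D$. Give half of each side the parameter $(\Delta,0,\ldots,0)$, and give all other devices the parameter $0$.

In the unshifted half of the first side, let $u$ maximize the first noise coordinate. Let $v$ and $v'$ minimize it in the unshifted and shifted halves of the second side. The maximum of $n$ independent standard normal variables is $(1+o_p(1))\sqrt{2\log n}$. The other coordinates are independent of these choices and contribute $O_p(\sqrt p)=o_p(D)$. Hence
\[
\|Y_u-Y_v\|=D+o_p(D),\qquad\|Y_u-Y_{v'}\|=\Delta-D+o_p(D).
\]
With probability tending to one, the wrong edge $\{u,v'\}$ has a smaller statistic than the true edge $\{u,v\}$, and then no cutoff is exact.
\end{proof}

\section{Proofs for Section \ref{sec:method}}
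Except in the proof of Proposition \ref{prop:high}, Conditions \ref{con:n} and \ref{con:p} are in force and $N$ is large. ``With high probability'' means with probability $1-o(1)$, uniformly as in Section \ref{sec:method}. Write $\eta=h/t=\eps/(20\kappa)$, which is a constant, and
\[
t_1=(1+\eps)t=t+20\kappa h,\qquad b=t+8h.
\]
Note that $t\le\rho\le\sqrt2t$ and that $h^2$ is of order $\log N$.

\subsection{Technical Lemmas}
We use three standard facts. First, let $\zeta$ be a standard Gaussian vector of dimension at most $2p$. Since $\sqrt{2p}=o(h)$, Gaussian concentration and Markov's inequality give
\begin{equation}\label{eq:tail}
P(\|\zeta\|>x+h)\le e^{-x^2/2-h^2/8}\quad(x\ge0),\qquad P(\|\zeta\|>h/\kappa)=o(1).
\end{equation}
Second, a sum $X$ of independent indicators with mean $\mu$ satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
P(X\le\mu/2)\le e^{-\mu/8},\qquad P(X\ge x)\le2^{-x}\quad(x\ge6\mu).
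\end{equation}
Third, a ball of radius $r$ in $\R^p$ has volume at most $(2\pi e r^2/p)^{p/2}$. Comparing volumes shows that a ball of radius $9\kappa t$ contains at most $\{\sqrt{2\pi e}\,(9\kappa/\eta+1)\}^p=N^{o(1)}$ points of $\Gamma$.

Define the stability radius $\varrho(y)=\sup\{s\in[0,h]:\Psi_{-s}(y)=\Psi_s(y)\}$.

\begin{lemma}[Stability]\label{lem:stab}
Let $\|y-y'\|_\infty\le\delta$. Then $\Psi_s(y)\subset\Psi_{s+\delta}(y')$ whenever $s,s+\delta\in[-h,h]$. Moreover, $|\varrho(y)-\varrho(y')|\le\delta$, and $\Psi_0(y)=\Psi_0(y')$ if $\delta<\varrho(y)$.
\end{lemma}
\begin{proof}
Replace $(y,s)$ by $(y',s+\delta)$ in Definition \ref{def:psi}. The distances in (a), (b) and (c) grow by at most $2\delta$, $\sqrt2\delta$ and $\delta$, so the distance constraints are preserved. The count $A_x(c,3h+s)$ cannot decrease, and $A_x(c,6h-s)$ and $B_x(c,-s)$ cannot increase. This proves the inclusion. For $\delta\le s<\varrho(y)$, it yields
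\[
\Psi_{-s}(y)\subset\Psi_{-s+\delta}(y')\subset\Psi_0(y')\subset\Psi_{s-\delta}(y')\subset\Psi_s(y),
\]
and both ends equal $\Psi_0(y)$. Hence $\Psi_0(y')=\Psi_0(y)$ and $\varrho(y')\ge\varrho(y)-\delta$. The last inequality is trivial if $\delta\ge\varrho(y)$, and the roles of $y$ and $y'$ can be exchanged.
\end{proof}

The next lemma shows that a peak cannot be produced by the tails of distant devices.

\begin{lemma}[Peaks]\label{lem:peak}
With high probability, the following holds for all $x\in V$ and $c\in\Gamma$ with $\|\theta_x-c\|\le4\kappa t$. If $A_x(c,4h)\ge M$ and $A_x(c,5h)\le2A_x(c,4h)$, then $\|\theta_w-c\|<5h$ for some $w\in\cN_x$.
\end{lemma}
\begin{proof}
Fix $x$ and $c$ such that $\|\theta_w-c\|\ge5h$ for all $w\in\cN_x$. For such a $w$, let $\omega$ be the unit vector from $c$ towards $\theta_w$. If $\|y-c\|\le4h$, then $\|y+h\omega-c\|\le5h$ and
\[
\|y-\theta_w\|^2-\|y+h\omega-\theta_w\|^2=2h\langle\theta_w-y,\omega\rangle-h^2\ge h^2.
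\]
Thus the density of $Y_w$ at $y+h\omega$ is at least $e^{h^2/(2\kappa^2)}\ge24$ times its density at $y$. The means $\mu_4$ and $\mu_5$ of $A_x(c,4h)$ and $A_x(c,5h)$ therefore satisfy $\mu_5\ge24\mu_4$.

Let $M'=\max\{M,\mu_5/4\}\ge6\mu_4$. By \eqref{eq:chernoff}, $P\{A_x(c,4h)\ge M'\}\le2^{-M}$. If instead $M\le A_x(c,4h)<M'$ and $A_x(c,5h)\le2A_x(c,4h)$, then $\mu_5>4M$ and $A_x(c,5h)<\mu_5/2$. This has probability at most $e^{-M/2}$. A union bound over $N^{1+o(1)}$ pairs $(x,c)$ completes the proof.
\end{proof}

Give each device $w$ a \emph{label}, consisting of $\lfloor\sigma_w/\eta\rfloor$ and the point of $\Gamma$ nearest to $\theta_w$, with ties broken in a fixed way. Devices $v,w$ with the same label have $\|\theta_v-\theta_w\|\le h$ and $|\sigma_v-\sigma_w|\le\eta$. For adjacent $u$ and $v$, let $\ell_{uv}\ge1$ be the number of neighbors of $u$ that have the label of $v$, and put $a_{uv}=\sqrt{2\log\ell_{uv}}\le\rho$.

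\begin{lemma}[Exclusion]\label{lem:crowd}
With high probability, the following holds for all ordered adjacent pairs $(u,v)$ with $a_{uv}\ge h$ and all $c\in\Gamma$. If $B_u(c,-h)\le4M$, then $\|\theta_v-c\|>b\sigma_{uv}+a_{uv}\sigma_v$.
\end{lemma}
\begin{proof}
Write $a=a_{uv}$ and fix $c$ with $\|\theta_v-c\|\le b\sigma_{uv}+a\sigma_v$. Let $w\in\cN_u$ have the label of $v$. Using $t_1-b\ge12\kappa h$, $\sigma_{uv}\ge1$, $|\sigma_{uv}-\sigma_{uw}|\le\eta$ and $(t_1+a)\eta\le4h$, we obtain
\[
\|\theta_w-c\|\le t_1\sigma_{uw}+a\sigma_w+5h-12\kappa h\le(t_1\sigma_{uw}-2\kappa h)+(a-h)\sigma_w.
\]
Both terms on the right are nonnegative. Hence there is a $z$ with $\|z\|\le a-h$ and $\|\theta_w+\sigma_wz-c\|\le t_1\sigma_{uw}-2\kappa h$. If $\|Z_w-z\|\le h$, then $w$ is counted in $B_u(c,-h)$. By symmetry of the centered ball,
\[
P(\|Z_w-z\|\le h)=e^{-\|z\|^2/2}\,\mathbb E\bigl[\cosh\langle z,Z_w\rangle\mathbf 1\{\|Z_w\|\le h\}\bigr]\ge\tfrac12e^{-(a-h)^2/2}.
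\]
There are $e^{a^2/2}$ such devices $w$, so $B_u(c,-h)$ has mean at least $\frac12e^{ah-h^2/2}\ge\frac12e^{h^2/2}\ge8M$. By \eqref{eq:chernoff}, $P\{B_u(c,-h)\le4M\}\le e^{-M}$. The points $c$ considered lie within $4\kappa t$ of $\theta_v$, so a union bound over $N^{2+o(1)}$ triples $(u,v,c)$ completes the proof.
\end{proof}

The last lemma compares the exclusion with the extra multiplicity.

\begin{lemma}\label{lem:geom}
Let $\varphi\ge\psi>0$ with $\varphi^2+\psi^2=1$, and let $0\le a\psi\le b$. If $x,y\ge0$ satisfy $x+y\ge2b$ and $x\ge b+a\psi$, then $x^2/\psi^2+y^2/\varphi^2\ge4b^2+2a^2$.
\end{lemma}
\begin{proof}
Replace $x$ by $\min\{x,2b\}$ and then $y$ by $2b-x$. This preserves the hypotheses and does not increase the left side. Now
\[
\frac{x^2}{\psi^2}+\frac{(2b-x)^2}{\varphi^2}=4b^2+\frac{(x-2b\psi^2)^2}{\varphi^2\psi^2},
\]
and $x-2b\psi^2\ge b(\varphi^2-\psi^2)+a\psi\ge a\psi(1+\varphi^2-\psi^2)=2a\psi\varphi^2$. The last fraction is thus at least $4a^2\varphi^2\ge2a^2$.
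\end{proof}

\subsection{Proof of Main Theorems}
We prove Theorems \ref{thm:valid} and \ref{thm:upper} for any input $Y'$ such that $\|Y'-Y\|_\infty\le h/8$ with high probability, where $Y$ follows \eqref{eq:model}. This also proves Corollary \ref{cor:robust}. For $Y'=Y$, the union bound shows that $\hE_\alpha$ omits a true edge with probability at most $\alpha$.

\begin{proof}[Proof of Theorem \ref{thm:valid}]
If the check in Algorithm \ref{alg} succeeds, then $\varrho(Y')\ge h/2$. When also $\|Y'-Y\|_\infty\le h/8$, Lemma \ref{lem:stab} gives $\varrho(Y)\ge3h/8$ and $\Psi_{h/2}(Y')=\Psi_0(Y)$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
P\{\varrho(Y)\ge3h/8,\ E\cap E_0\not\subset\Psi_0(Y)\}=o(1).
\end{equation}
By Lemma \ref{lem:stab}, $\varrho(Y)$ is a $\kappa$-Lipschitz function of $Z\in\R^{Np}$. Gaussian concentration shows that it differs from its mean by less than $h/8$ with high probability. If the mean is at most $h/4$, then \eqref{eq:goal} follows.

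Otherwise $\varrho(Y)>h/8$ with high probability. Let $\widetilde Z$ be an independent copy of $Z$, put $J=\lceil20\kappa/\eta\rceil$, and define
\[
Z^{(j)}=\cos\Bigl(\frac{\pi j}{2J}\Bigr)Z+\sin\Bigl(\frac{\pi j}{2J}\Bigr)\widetilde Z,\qquad Y_u^{(j)}=\theta_u+\sigma_uZ_u^{(j)},\qquad0\le j\le J.
\]
Each $Y^{(j)}$ has the law of $Y$. Each increment $Z^{(j+1)}-Z^{(j)}$ is a standard Gaussian array multiplied by $2\sin\{\pi/(4J)\}\le\pi/(2J)$. Since $J$ is constant, with high probability we have, for all $j<J$,
\[
\varrho(Y^{(j)})>\frac h8,\qquad\|Y^{(j+1)}-Y^{(j)}\|_\infty\le\frac{\pi\kappa(\rho+h)}{2J}\le\frac h8,
\]
where we used \eqref{eq:tail} and $\rho+h\le3t/2$. Lemma \ref{lem:stab} then gives $\Psi_0(Y)=\Psi_0(Y^{(J)})$.

On the event that $\Psi_0(Y)$ omits a true edge, let $\{u,v\}$ be the first such edge in a fixed order. It is a function of $Z$, whereas $Y^{(J)}$ is a function of $\widetilde Z$. Given $Z$, the difference $Y_u^{(J)}-Y_v^{(J)}$ is therefore $N_p(0,\sigma_{uv}^2I_p)$. By \eqref{eq:tail}, its norm is at most $3h$ with probability $1-o(1)$, in which case rule (a) puts $\{u,v\}$ in $\Psi_0(Y^{(J)})$. Hence
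\[
P\{E\cap E_0\not\subset\Psi_0(Y)\}\le P\{\Psi_0(Y)\ne\Psi_0(Y^{(J)})\}+o(1)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We show that, with high probability,
\begin{equation}\label{eq:sandwich}
\Psi_h(Y)\subset E\cap E_0\subset\Psi_{-h}(Y).
\end{equation}
Lemma \ref{lem:stab} then gives $\Psi_{-h/2}(Y')=\Psi_{h/2}(Y')=E\cap E_0$, and the theorem follows.

The assumption on $m$ has two consequences. First,
\begin{equation}\label{eq:half}
\rho\sigma_w\le t\sigma_{uw}\quad\text{for all }u,w.
\end{equation}
Indeed, either $\rho=t$, or $\rho\le\sqrt2t$ and $\sigma_{uw}=\sqrt2\sigma_w$. Second, there is a set $U$ with $|U|\le2m$ such that every edge can be oriented as $(u,v)$ with $u\in U$ and $\sigma_u\ge\sigma_v$. Take $U=V$ if $m=N$, and the endpoints of a maximum matching otherwise. Fix such an orientation. Since $\tau\ge2t_1$, every wrong edge satisfies
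\begin{equation}\label{eq:sep}
\|\theta_u-\theta_v\|\ge2t_1\sigma_{uv}\ge2t\sigma_{uv}+40\kappa h.
\end{equation}

\emph{Step 1: bounds on the noise.}
Let $d_x$ be the number of true edges at $x$. Call a true edge \emph{light} if both endpoints have $d_x\le4M$. Call a wrong edge $\{u,v\}$ \emph{short} if $\|\theta_u-\theta_v\|\le8\kappa t$. Put $T_{uv}=(\|Z_u\|^2+\|Z_v\|^2)^{1/2}$. The following events hold with high probability.
\begin{itemize}
\item[(E1)] $\|Z_w\|\le\rho+h$ for all $w$.
\item[(E2)] If $d_x>4M$, at least half of the $w\in\cN_x$ with $\theta_w=\theta_x$ have $\|Y_w-\theta_x\|\le h$.
\item[(E3)] $T_{uv}\le t+h$ for all light edges.
\item[(E4)] $T_{uv}\le(t^2+a_{uv}^2)^{1/2}+h$ for all short oriented edges $(u,v)$.
\end{itemize}
Event (E1) follows from \eqref{eq:tail}. For (E2), each $w$ qualifies with probability at least $3/4$, so Hoeffding's inequality bounds the failure probability by $Ne^{-M/2}$. There are at most $4M|U|\le8Mm$ light edges, so (E3) fails with probability at most $8Me^{-h^2/8}$.

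For (E4), fix $u\in U$. The other endpoints of its short edges carry $N^{o(1)}$ different labels, and the terms $1/\ell_{uv}$ with a given label sum to at most one. By \eqref{eq:tail}, the failure probability is at most
\[
\sum_{(u,v)\text{ short}}\frac{e^{-h^2/8}}{m\ell_{uv}}\le N^{o(1)}e^{-h^2/8}=o(1).
\]
From now on, assume (E1)--(E4) and the conclusions of Lemmas \ref{lem:peak} and \ref{lem:crowd}. By (E1) and \eqref{eq:half},
\begin{equation}\label{eq:noise}
\|Y_w-\theta_w\|\le t\sigma_{uw}+\kappa h\quad\text{for all }u,w.
\end{equation}

\emph{Step 2: true edges belong to $\Psi_{-h}(Y)$.}
Let $\{u,v\}$ be true, and choose $c\in\Gamma$ within $h/2$ of $\theta_u=\theta_v$. If $x\in\{u,v\}$ and $\{x,w\}$ is a wrong edge, then \eqref{eq:sep} and \eqref{eq:noise} give
\[
\|Y_w-c\|\ge(2t_1-t)\sigma_{xw}-2\kappa h\ge t_1\sigma_{xw}+18\kappa h.
\]
Hence $B_x(c,h)\le d_x$ and $A_x(c,7h)\le d_x$.

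If the edge is light, the distance in rule (b) is at most $T_{uv}+h/\sqrt2\le t+2h$ by (E3), so (b) holds with $s=-h$. Otherwise some endpoint $x$ has $d_x>4M$. By (E2), $A_x(c,2h)\ge d_x/2\ge M$, and so $A_x(c,7h)\le2A_x(c,2h)$. Also $\|Y_u-c\|\le\sigma_u(\rho+h)+h/2\le\sigma_u(\rho+3h)-h$, and likewise for $v$. Thus (c) holds with $s=-h$.

\emph{Step 3: wrong edges fail (a) and (c) with $s=h$.}
Let $\{u,v\}$ be wrong. By \eqref{eq:sep} and \eqref{eq:noise}, $\|Y_u-Y_v\|\ge38\kappa h$, so (a) fails. Suppose that (c) holds, with the conditions on the counts met at $u$, say. By (E1),
\[
\|\theta_x-c\|\le2\rho\sigma_x+5\kappa h\le4\kappa t,\qquad x\in\{u,v\}.
\]
Lemma \ref{lem:peak} provides $w\in\cN_u$ with $\|\theta_w-c\|<5h$. Therefore $\|\theta_x-\theta_w\|\le2\rho\sigma_x+10\kappa h$ for both endpoints $x$. For $x=u$, \eqref{eq:half} and \eqref{eq:sep} force $\theta_w=\theta_u$. For $x=v$, we then get $\|\theta_v-\theta_u\|\le2t\sigma_{uv}+10\kappa h$, which contradicts \eqref{eq:sep}.

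\emph{Step 4: wrong edges fail (b) with $s=h$.}
Suppose that (b) holds at $c$ for the wrong oriented edge $(u,v)$. By (E1), both $\theta_u$ and $\theta_v$ are within $\kappa(t+\rho+7h)\le4\kappa t$ of $c$, so the edge is short. Write $a=a_{uv}$ and
\[
R=\bigl(\|\theta_u-c\|^2/\sigma_u^2+\|\theta_v-c\|^2/\sigma_v^2\bigr)^{1/2}.
\]
The triangle inequality in $\R^{2p}$ and (E4) give
\begin{equation}\label{eq:Rup}
R\le t+(t^2+a^2)^{1/2}+7h\le(4t^2+2a^2)^{1/2}+7h.
\end{equation}
We claim that
\begin{equation}\label{eq:Rlow}
R\ge(4t^2+2a^2)^{1/2}+11h.
\end{equation}
By the Cauchy--Schwarz inequality, $R\ge\|\theta_u-\theta_v\|/\sigma_{uv}\ge2t+40h$. This proves \eqref{eq:Rlow} when $a<h$. When $a\ge h$, apply Lemma \ref{lem:geom} with
\[
x=\frac{\|\theta_v-c\|}{\sigma_{uv}},\qquad y=\frac{\|\theta_u-c\|}{\sigma_{uv}},\qquad\varphi=\frac{\sigma_u}{\sigma_{uv}},\qquad\psi=\frac{\sigma_v}{\sigma_{uv}}.
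\]
Here $\varphi\ge\psi$ by the orientation, $a\psi\le t\le b$ by \eqref{eq:half}, $x+y\ge2b$ by \eqref{eq:sep}, and $x\ge b+a\psi$ by Lemma \ref{lem:crowd}. We obtain $R\ge(4b^2+2a^2)^{1/2}$. Since $a^2\le2t^2$, the function $r\mapsto(4r^2+2a^2)^{1/2}$ has derivative at least $\sqrt2$ for $r\ge t$. As $b=t+8h$, this proves \eqref{eq:Rlow}. Inequalities \eqref{eq:Rup} and \eqref{eq:Rlow} are incompatible, which establishes \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For the first limit, apply Theorem \ref{thm:upper} with $\alpha=0$ and $\eps$ small. Take $m=m(G)$ if $\kappa=1$, and $m=N=m(G)^{1+o(1)}$ otherwise.

For the second limit, use Theorem \ref{thm:lower} and $\log\overline\Phi(x)\sim-x^2/2$. If $\nu\ge\sqrt N$, then $\nu\overline\Phi(\tau/2)\ge\nu^{\delta/8-o(1)}\to\infty$. If $\nu<\sqrt N$, we are in the case $\kappa=1$, and $(N-2\nu)\overline\Phi(\tau/\sqrt2)\ge N^{\delta/8-o(1)}\to\infty$.
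\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
We start with the lower bound. If $K\ge\sqrt N$, use the first prior of Theorem \ref{thm:lower} with $\lfloor(K-1)/2\rfloor$ pairs, and put all other devices in one distant cluster. If $K<\sqrt N$, fix two devices at points $\sqrt2\tau$ apart, and assign each other device to one of these points independently and uniformly. The probability of exact selection is at most $\{1-\overline\Phi(\tau/2)\}^{\lfloor(K-1)/2\rfloor}$ in the first case and $\{1-\overline\Phi(\tau/\sqrt2)\}^{N-2}$ in the second. Below the stated threshold, these tend to zero as in the preceding proof.

For the upper bound, let $\max\{K,\sqrt N\}\le m\le N$. Inequality \eqref{eq:half} still holds, and the set $U$ was used only for (E3) and (E4). Light edges now lie in clusters of size at most $4M+1$. There are at most $K(4M+1)^2$ of them, so (E3) holds with high probability. Steps 2 and 3 are unchanged.

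Distinct clusters have distinct labels. For a wrong edge, $\ell_{uv}$ and $\ell_{vu}$ are therefore the sizes of the two clusters, and the sum of $(\ell_{uv}\ell_{vu})^{-1}$ over short edges is at most $KN^{o(1)}$. Hence (E4) and \eqref{eq:Rup} hold with $a^2=a_{uv}^2+a_{vu}^2$ in place of $a_{uv}^2$. Orient the edge so that $a_{vu}\le a_{uv}$.

If $a_{vu}<h$, the first inequality in \eqref{eq:Rup} gives $R\le(4t^2+2a_{uv}^2)^{1/2}+8h$. This contradicts \eqref{eq:Rlow}, which still holds with $a_{uv}$. If $a_{vu}\ge h$, Lemma \ref{lem:crowd} applies at both endpoints. Since $a_{uv},a_{vu}\le\sqrt2b$,
\[
R^2\ge(\sqrt2b+a_{uv})^2+(\sqrt2b+a_{vu})^2\ge4b^2+2a^2.
\]
Now $a^2\le4t^2$, so $r\mapsto(4r^2+2a^2)^{1/2}$ has derivative at least $1$ for $r\ge t$. Thus $R\ge(4t^2+2a^2)^{1/2}+8h$, which contradicts \eqref{eq:Rup}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
A chi-squared variable with $p$ degrees of freedom and noncentrality $\lambda$ exceeds $p+\lambda+2\sqrt{(p+2\lambda)L}+2L$ with probability at most $e^{-L}$. It is at most $p+\lambda-2\sqrt{(p+2\lambda)L}$ with probability at most $e^{-L}$ \citep[Lemma 8.1]{birge2001}. In particular, $\chi^2_p(\alpha/|E|)\le p+2\sqrt{pL}+2L$. For $\gamma\in(0,1)$ we have $2\sqrt{(p+2\lambda)L}\le2\sqrt{pL}+\gamma\lambda+2L/\gamma$. Every edge is therefore misclassified by $\hE_\alpha$ with probability at most $\alpha/|E|$, provided that
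\[
(1-\gamma)\tau^2\ge4\sqrt{pL}+(2+2/\gamma)L.
\]
Taking $\gamma=1/2$ proves the upper bound in (i). Taking $\gamma$ small and $\alpha=1/\log N$ proves the one in (ii), where $L\sim\log\nu\sim\log N$.

For the lower bound in (i), let $\mu$ be uniform on $\{\pm r/\sqrt p\}^p$. The second moment of the likelihood ratio under $\mu=0$ is $\cosh^p(r^2/p)\le e^{r^4/(2p)}$. The Bayes error is at least one quarter of the reciprocal of this moment \citep[Lemmas 2.6 and 2.7]{tsybakov2009}. Hence
\[
\beta_p(r)\ge\max\bigl\{\overline\Phi(r/2),\ \tfrac14e^{-r^4/(2p)}\bigr\}.
\]
For small $c_\kappa$ and large $N$, this is at least $N^{-1/2}$ at both radii in Theorem \ref{thm:lower}; use the first term if $p\le\log N$ and the second otherwise. Since $\max\{\nu,N-2\nu\}\ge N/3$, the claim follows.

For the lower bound in (ii), we may take $\tau^2=(4-\delta)\sqrt{p\log N}$, because $\Theta(\tau)$ decreases in $\tau$. Let $\mu$ be uniform on the sphere of radius $\tau$. The likelihood ratio increases with the norm of the observation, so the Bayes test thresholds the squared norm. Under the alternative, the squared norm is distributed as $\chi^2_{p-1}+(\tau+g)^2$ with $g$ an independent standard normal variable, and $P\{(\tau+g)^2\le\tau^2\}\ge1/4$. Comparing the threshold with $p+\tau^2/2$ gives
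\[
\beta_p(\tau)\ge\tfrac18\min\bigl\{P(\chi_p^2>p+\tau^2/2),\ P(\chi^2_{p-1}\le p-\tau^2/2)\bigr\}.
\]
For $\sqrt p\ll x\ll p$, a $\chi^2_p$ variable deviates from its mean by more than $x$ in a given direction with probability $\exp\{-(1+o(1))x^2/(4p)\}$, by the moderate deviation principle \citep[Theorem 3.7.1]{dembo1998}. Thus $\beta_p(\tau)\ge N^{-(1-\delta/4)^2-o(1)}$ and $\nu\beta_p(\tau)\to\infty$. Theorem \ref{thm:lower} completes the proof.
\end{proof}

\end{document}
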